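# The Area of the Convex Hull Depth: Uniform, Distribution-Free and Minimax Optimal Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The area of the convex hull (ACH) depth scores a curve by the extent to which it enlarges the convex hull of the graphs of $J$ random curves. Its empirical version is known to be consistent at each fixed curve, whereas anomaly detection requires guarantees valid for all curves at once. In this paper, we prove that the maximal estimation error over the whole space $\mathcal C([0,1])$ is at most of order $\sqrt{J/n}$ for a sample of size $n$. The constant is universal, no assumption is made on the distribution, and the rate is minimax optimal in both $n$ and $J$. We also establish a functional central limit theorem and quantify the effects of time sampling and Monte-Carlo approximation. For curves valued in $\mathbb R^d$, with volumes in place of areas, we show that the minimax rate remains $\sqrt{J/n}$ if and only if $d\le3$. It equals $(J/n)^{2/d}$ for $d\ge5$, and we determine it up to a squared iterated logarithm for $d=4$.

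## 1 Introduction

The sensors that monitor industrial systems deliver their measurements as curves, and abnormal behavior must often be detected among them without any label. A *statistical depth* addresses this task by giving each curve a centrality score and flagging those whose score is low. The score is learnt once from a training sample. It is then applied to the training curves themselves and to an unlimited number of new ones. Since nothing is known beforehand about the magnitude or smoothness of an anomaly, the estimation error should be controlled *uniformly over the whole function space*.

Such control is delicate in infinite dimension. Several depths based on the geometry of graphs fail to be (uniformly) consistent, see Kuelbs and Zinn (2013) and Gijbels and Nagy (2015). Uniform convergence on compact sets was obtained by Chakraborty and Chaudhuri (2014) for the spatial depth and by Yeon et al. (2025) for a regularized halfspace depth. Results on the whole space are available for integrated depths (Nagy et al., 2016). Closest in form to ours are the assumption-free root-$n$ results of Wynne and Nagy (2025) for the $h$-depth, which rest on a kernel mean embedding, and the dimension-free bound of Gnettner et al. (2026) for the spatial depth, which uses the Euclidean structure.

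The *ACH depth* was introduced by Staerman, Mozharovskyi and Clémençon (2020). Their Theorems 3.1 and 3.2 state that its empirical version, computed from fully observed or linearly interpolated curves, converges almost surely at each fixed curve, for a fixed degree $J$. To our knowledge, no uniform result has been obtained since.

Our purpose is to determine the uniform estimation error of this depth. The difficulty is that it averages ratios with arbitrarily small denominators, over query curves of arbitrary position and scale. Classical entropy bounds, which concern convex subsets of a fixed ball, do not apply directly. We show that, for any finite sample, polynomially many affine changes of coordinates suffice to bring all relevant queries back to that situation. This yields distribution-free upper bounds, which we complement with lower bounds valid for every estimator.

Section 2 recalls the definitions and the classical tools we need. Section 3 presents the results for real-valued curves, fully observed or sampled. Multivariate curves are treated in Section 4, and Section 5 concludes. All proofs are given in the Supplementary Material.

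## 2 Background and Preliminaries

We first fix the notation. Let $d\ge1$ and $q=d+1$. We denote by $\mathcal C_d$ the space of continuous functions from $[0,1]$ to $\mathbb R^d$ with the sup norm. The set $\mathcal K_q$ of nonempty compact convex subsets of $\mathbb R^q$ is equipped with the Hausdorff distance $d_H$, and $\lambda$ is Lebesgue measure. The letters $C,c$ stand for positive constants that depend on $d$ only and may change from line to line.

### 2.1 The ACH Depth

Let $H(x_1,\dots,x_j)\in\mathcal K_q$ be the convex hull of the graphs of $x_1,\dots,x_j\in\mathcal C_d$. For $K,L\in\mathcal K_q$, write $K\vee L=conv(K\cup L)$ and
$$f_L(K)=\frac{\lambda(K)}{\lambda(K\vee L)},$$
with the convention $0/0=0$ throughout. For real-valued curves, this convention matters only when all the curves involved are one and the same affine function.

**Definition 2.1** (Staerman et al., 2020, for $d=1$). Let $1\le J\le n$ and let $X_1,\dots,X_n$ be i.i.d. with law $P$ on $\mathcal C_d$. Set $h_x(x_1,\dots,x_J)=f_{H(x)}(H(x_1,\dots,x_J))$. The ACH depth of degree $J$ and its empirical version are
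$$D_J(x,P)=\mathbb E\,h_x(X_1,\dots,X_J),\qquad D_{J,n}(x)=\binom nJ^{-1}\sum_{i_1<\dots<i_J}h_x(X_{i_1},\dots,X_{i_J}).$$
The average versions are $\bar D_J=J^{-1}\sum_{j\le J}D_j$ and $\bar D_{J,n}=J^{-1}\sum_{j\le J}D_{j,n}$.

We write $\|F\|_{\mathcal C}=\sup_{x\in\mathcal C_d}|F(x)|$ and abbreviate $D_J(\cdot,P)$ to $D_J$. The map $(K,L)\mapsto f_L(K)$ is continuous on $\{\lambda(K)>0\}$ and vanishes elsewhere. The suprema over $x$ or $L$ below can therefore be taken over countable dense sets, and are measurable.

### 2.2 Entropy and Empirical Processes

Covering numbers are denoted by $\mathcal N$, and $\theta_1,\theta_2,\dots$ are independent uniform signs. We use four classical facts; see van der Vaart and Wellner (1996) and Wainwright (2019) for the last three.

- **(Convex sets; Bronshtein, 1976.)** For $0<\varepsilon\le1$, the elements of $\mathcal K_q$ contained in the unit ball can be covered by $\exp(C\varepsilon^{-d/2})$ sets of $d_H$-diameter at most $\varepsilon$.

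- **(Symmetrization and chaining.)** For $\mathcal V\subset[0,1]^m$, with covering numbers taken in the normalized Euclidean distance, and for $0\le a\le1$,
$$\mathcal R(\mathcal V):=\mathbb E\sup_{v\in\mathcal V}\Big|\frac1m\sum_{i=1}^m\theta_iv_i\Big|\le Ca+\frac C{\sqrt m}\Big(1+\int_a^1\sqrt{\log\mathcal N(\varepsilon,\mathcal V)}\,d\varepsilon\Big).\tag{1}$$
The expected uniform deviation between empirical and true means over a class of $[0,1]$-valued functions is at most $2\,\mathbb E\mathcal R(\mathcal V)$, where $\mathcal V$ is the trace of the class on the i.i.d. sample.

- **(Bounded differences.)** If a function $Z$ of $m$ independent variables changes by at most $b$ when one of them is modified, then $\mathbb Ee^{s(Z-\mathbb EZ)}\le e^{s^2mb^2/8}$ for all $s$.

- **(Uniform entropy criterion.)** A pointwise measurable class $\mathcal F$ of $[0,1]$-valued functions with $\int_0^1\sup_Q\sqrt{\log\mathcal N(\varepsilon,\mathcal F,L_2(Q))}\,d\varepsilon<\infty$ is Donsker for every law.

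## 3 Uniform Estimation of the Depth of (Sampled) Curves

### 3.1 Main Properties of the Empirical ACH Depth

All our upper bounds derive from the following geometric result. Put $f_L^\varepsilon=\max(f_L,\varepsilon)$.

**Proposition 3.1.** *Let $d\ge1$.*

*(i) Let $K_1,\dots,K_m\in\mathcal K_q$ and $0<\varepsilon\le1/2$. The set $\{L\in\mathcal K_q:\max_if_L(K_i)>\varepsilon\}$ can be partitioned into at most $(m/\varepsilon)^C$ cells with the following property. For each cell, there is an invertible affine map $A$ of $\mathbb R^q$ that sends every member of the cell into the unit ball and satisfies, for all $L,L'$ in the cell,*
$$\max_{i\le m}|f^\varepsilon_L(K_i)-f^\varepsilon_{L'}(K_i)|\le C\,d_H(AL,AL').$$

*(ii) For every probability measure $Q$ on $\mathcal K_q$ and $0<\varepsilon\le1$,*
$$\log\mathcal N\big(\varepsilon,\{f_L:L\in\mathcal K_q\},L_2(Q)\big)\le C\varepsilon^{-d/2}.$$

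Thus the ratios indexed by all convex sets obey the same entropy bound as the convex subsets of a single ball. In the rest of this section $d=1$, so that constants are universal.

**Theorem 3.1.** *For all $1\le J\le n$, every law $P$ on $\mathcal C_1$ and all $t>0$,*
$$\mathbb P\Big(\|D_{J,n}-D_J\|_{\mathcal C}>C\sqrt{J/n}+t\Big)\le e^{-nt^2/J},$$
*and the same inequality holds for $\bar D_{J,n}-\bar D_J$. Moreover,*
$$\frac1{32}\sqrt{\frac Jn}\le\inf_{\widehat D}\sup_P\mathbb E\|\widehat D-D_J\|_{\mathcal C}\le\sup_P\mathbb E\|D_{J,n}-D_J\|_{\mathcal C}\le C\sqrt{\frac Jn},$$
*where the infimum is over all estimators based on $X_1,\dots,X_n$.*

By the Borel-Cantelli lemma, the almost sure convergence in Theorem 3.1 of Staerman et al. (2020) is uniform over the whole space. It persists when the degree grows with $n$, provided that $J=o(n/\log n)$. The induced ranking is controlled too. With probability at least $1-e^{-\tau}$, all pairs of curves whose depths differ by more than $2(C+\sqrt\tau)\sqrt{J/n}$ are correctly ordered, including curves that depend on the sample.

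The next result describes the limiting fluctuations. Let $\pi_{j,x}(z)=j\,\mathbb E\,h_x(z,X_2,\dots,X_j)$.

**Theorem 3.2.** *For fixed $J$ and any law $P$ on $\mathcal C_1$, the process $\sqrt n(D_{J,n}-D_J)$ converges weakly in $\ell^\infty(\mathcal C_1)$ to a tight centered Gaussian process with covariance $\operatorname{Cov}(\pi_{J,x}(X_1),\pi_{J,y}(X_1))$. The same holds for the average version, with $J^{-1}\sum_{j\le J}\pi_{j,x}$ in place of $\pi_{J,x}$.*

### 3.2 On Statistical/Computational Issues

Suppose now that each $X_i$ is observed on its own grid, which contains $0$ and $1$ and has mesh at most $\delta$. Let $X_i'$ be its linear interpolation, and let $D'_{J,n}$ be the empirical depth computed from $X'_1,\dots,X'_n$. To reduce the cost, Staerman et al. (2020) average over $B$ subsets of size $J$ only, drawn uniformly with replacement and independently of the data. We call the resulting statistic $D'_{J,n,B}$, and set $D'_{J,n,\infty}=D'_{J,n}$.

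Let $\omega_\delta(x)$ be the largest deviation of $x$ from its chord over an interval of length at most $\delta$. With $K=H(X_1,\dots,X_J)$, define
$$b_J(\delta,P)=\mathbb E\Big[\min\Big\{1,\frac{2\max_{j\le J}\omega_\delta(X_j)}{\lambda(K)}\Big\}\mathbf 1\{\lambda(K)>0\}\Big].$$
By dominated convergence, $b_J(\delta,P)\to0$ as $\delta\to0$, for every $P$.

To express rates, let $0<\alpha\le2$ and $[x]_\alpha=\sup_{0<\delta\le1}\delta^{-\alpha}\omega_\delta(x)$. This seminorm is finite for curves of Hölder smoothness $\alpha$. Let $\mathcal P_J(\alpha,M)$ be the scale-invariant class of laws satisfying $\mathbb E[\max_{j\le J}[X_j]_\alpha/\lambda(K)]\le M$.

**Theorem 3.3.** *Let $1\le J\le n$.*

*(i) For every $P$, $1\le B\le\infty$ and $\tau>0$, with probability at least $1-3e^{-\tau}$,*
$$\|D'_{J,n,B}-D_J\|_{\mathcal C}\le b_J(\delta,P)+(C+2\sqrt\tau)\Big(\sqrt{\frac Jn}+\frac1{\sqrt B}\Big).$$
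*The same holds for $J^{-1}\sum_{j\le J}D'_{j,n,B}-\bar D_J$, with $J^{-1}\sum_{j\le J}b_j$ in place of $b_J$.*

*(ii) Let $0<\alpha\le2$ and $M\ge17$. Suppose that all curves are observed on the regular grid of step $\delta$, with $1/\delta$ an integer. Then*
$$\frac1{64}\Big(\sqrt{\frac Jn}+\delta^\alpha\Big)\le\inf_{\widehat D}\sup_P\mathbb E\|\widehat D-D_J\|_{\mathcal C}\le\sup_P\mathbb E\|D'_{J,n}-D_J\|_{\mathcal C}\le C\sqrt{\frac Jn}+2M\delta^\alpha,$$
*where $P$ ranges over $\mathcal P_J(\alpha,M)$ and $\widehat D$ over all estimators based on the sampled curves.*

Taking $\tau=2\log n$ shows that the convergence in Theorem 3.2 of Staerman et al. (2020) is also uniform, under the sole condition $\delta\to0$. In addition, about $n/J$ random subsets, instead of $\binom nJ$, suffice to retain the optimal rate for all queries simultaneously. Clémençon et al. (2016) established this phenomenon for incomplete $U$-statistics indexed by classes of finite VC dimension.

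## 4 Extension to Multivariate Curves

Definition 2.1 applies equally when $d$ signals are recorded together. The cost of uniform estimation then depends on $d$. For $u\ge1$, set
$$r_d(u)=\begin{cases}u^{-1/2}&\text{if } d\le3,\\ \sqrt{\log(eu)/u}&\text{if } d=4,\\ u^{-2/d}&\text{if } d\ge5.\end{cases}$$
Let $r_d^+=r_d$ for $d\ne4$, and $r_4^+(u)=r_4(u)(\log\log(16u))^2$.

**Theorem 4.1.** *For all $d\ge1$ and $1\le J\le n$, with $P$ ranging over all laws on $\mathcal C_d$,*
$$c\,r_d(n/J)\le\inf_{\widehat D}\sup_P\mathbb E\|\widehat D-D_J\|_{\mathcal C}\le\sup_P\mathbb E\|D_{J,n}-D_J\|_{\mathcal C}\le C\,r^+_d(n/J).$$
*The deviation inequality of Theorem 3.1 holds with $r_d^+(n/J)$ in place of $\sqrt{J/n}$. Theorem 3.2 holds for $d\le3$.*

Dimension four is also critical for empirical processes indexed by twice differentiable functions, see *e.g.* Kloeckner (2020). Our lower bound comes from showing that volume ratios reproduce such functions to first order.

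## 5 Conclusion

We have strengthened the pointwise consistency of the ACH depth to a finite-sample bound that is uniform over all curves and all distributions, with optimal dependence on the sample size and the degree. Linear interpolation attains the optimal dependence on the grid step over the classes $\mathcal P_J(\alpha,M)$. For multivariate curves, the minimax rate is determined up to constants in every dimension except $d=4$. In that case a logarithmic loss is unavoidable, but our bounds differ by a squared iterated logarithm, and we leave this gap open.

## References

Ajtai, M., Komlós, J., and Tusnády, G. (1984). On optimal matchings. *Combinatorica*, 4:259–264.

Awerbuch, B. and Kleinberg, R. (2008). Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 74:97–114.

Bronshtein, E. M. (1976). ε-entropy of convex sets and functions. *Siberian Mathematical Journal*, 17:393–398.

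Chakraborty, A. and Chaudhuri, P. (2014). The spatial distribution in infinite dimensional spaces and related quantiles and depths. *The Annals of Statistics*, 42:1203–1231.

Clémençon, S., Colin, I., and Bellet, A. (2016). Scaling-up empirical risk minimization: optimization of incomplete U-statistics. *Journal of Machine Learning Research*, 17.

Dudley, R. M. (1974). Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 10:227–236.

Dudley, R. M. (1978). Central limit theorems for empirical measures. *The Annals of Probability*, 6:899–929.

Gijbels, I. and Nagy, S. (2015). Consistency of non-integrated depths for functional data. *Journal of Multivariate Analysis*, 140:259–282.

Gnettner, F., Yeon, H., and Kokoszka, P. (2026). Dimension-invariant uniform consistency of the empirical spatial distribution function and its associated spatial depth estimator. arXiv:2607.16092.

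Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *The Annals of Mathematical Statistics*, 19:293–325.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30.

Kloeckner, B. (2020). Empirical measures: regularity is a counter-curse to dimensionality. *ESAIM: Probability and Statistics*, 24. arXiv:1802.04038.

Kuelbs, J. and Zinn, J. (2013). Concerns with functional depth. *ALEA*, 10:831–855.

Meyer, Y. (1992). *Wavelets and Operators*. Cambridge University Press.

Nagy, S., Gijbels, I., Omelka, M., and Hlubinka, D. (2016). Integrated depth for functional data: statistical properties and consistency. *ESAIM: Probability and Statistics*, 20:95–130.

Schneider, R. (2013). *Convex Bodies: The Brunn-Minkowski Theory*. Cambridge University Press.

Staerman, G., Mozharovskyi, P., and Clémençon, S. (2020). The area of the convex hull of sampled curves: a robust functional statistical depth measure. In *Proceedings of AISTATS*, PMLR 108:570–579. arXiv:1910.04085.

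Talagrand, M. (2014). *Upper and Lower Bounds for Stochastic Processes*. Springer.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Wainwright, M. J. (2019). *High-Dimensional Statistics: A Non-Asymptotic Viewpoint*. Cambridge University Press.

Wynne, G. and Nagy, S. (2025). Statistical depth meets machine learning: kernel mean embeddings and depth in functional data analysis. *International Statistical Review*, 93:317–348.

Yeon, H., Dai, X., and Lopez-Pintado, S. (2025). Regularized halfspace depth for functional data. *Journal of the Royal Statistical Society, Series B*, 87:1553–1575.

---

# Supplementary Material

## A Technical proofs

The results are proved in the order in which they were stated. Four auxiliary lemmas are gathered in Section A.6.

### A.1 Proof of Proposition 3.1

#### A.1.1 The partition

Let $\mathcal A$ be the $(q+1)$-dimensional space of real affine functions on $\mathbb R^q$, and write $\|\varphi\|_M=\max_M|\varphi|$. This is a norm when $M\in\mathcal K_q$ has positive volume. Put $\eta=2^{-q-3}\varepsilon$. For each $i$ with $\lambda(K_i)>0$, choose an $\eta$-net $\Phi_i$ of the unit ball of $(\mathcal A,\|\cdot\|_{K_i})$ with at most $(3/\eta)^{q+1}$ elements. Set
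$$\Phi=\bigcup_i\Phi_i,\qquad\Phi(L)=\{\psi\in\Phi:\|\psi\|_L\le2\}.$$

Call $i$ *active* for $L$ if $f_L(K_i)>\varepsilon$. Suppose that this is the case, let $M=K_i\vee L$, and let $\|\varphi\|_M\le1$. There is $\psi\in\Phi_i$ with $\|\varphi-\psi\|_{K_i}\le\eta$. Lemma A.1 gives $\|\varphi-\psi\|_M\le1/2$, so that $\psi\in\Phi(L)$. Repeating the argument with $2(\varphi-\psi)$, and so on, we obtain
$$\varphi=\sum_{k\ge0}2^{-k}\psi^{(k)},\qquad\psi^{(k)}\in\Phi(L).\tag{2}$$

In particular, $\Phi(L)$ spans $\mathcal A$ whenever $L$ has an active index. For such an $L$, choose a tuple $\Psi=(\psi_0,\dots,\psi_q)$ of elements of $\Phi(L)$ whose determinant, in a fixed basis of $\mathcal A$, has maximal absolute value. This is the classical construction of Auerbach bases and of barycentric spanners (Awerbuch and Kleinberg, 2008). By Cramer's rule, every element of $\Phi(L)$ has its coordinates in the basis $\Psi$ in $[-1,1]$. Hence every $\varphi$ as in (2) has its coordinates in $[-2,2]$.

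Put two sets in the same cell when they have the same tuple $\Psi$. There are at most $|\Phi|^{q+1}\le(m/\varepsilon)^C$ cells. The tuple defines an injective affine map $\Psi:\mathbb R^q\to\mathbb R^{q+1}$. It sends all members of the cell into one ball of radius $2\sqrt{q+1}$ in the hyperplane $\Psi(\mathbb R^q)$. We obtain $A$ by identifying this hyperplane isometrically with $\mathbb R^q$, with the ball centered at the origin, and dividing by $2\sqrt{q+1}$.

Let $L,L'$ be in the same cell, and put $\Delta=d_H(\Psi L,\Psi L')$. Let $i$ be active for $L$, and $M=K_i\vee L$. The bound on the coordinates and the Cauchy-Schwarz inequality give
$$\|\varphi\|_M\le1\ \Longrightarrow\ \|\varphi\|_{L'}\le1+2\sqrt{q+1}\,\Delta.$$
Denote support functions by $\sigma$. For $u\neq0$, apply this implication to the increasing affine function of $\langle u,\cdot\rangle$ that maps $M$ onto $[-1,1]$. We get
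$$\sigma_{L'}(u)\le\sigma_M(u)+\sqrt{q+1}\,\Delta\,\big(\sigma_M(u)+\sigma_M(-u)\big).$$
With the origin at the centroid of $M$, one has the classical inclusion $-M\subset qM$ (Schneider, 2013). Therefore $K_i\vee L'\subset(1+(q+1)^{3/2}\Delta)M$, and
$$f_{L'}(K_i)\ge f_L(K_i)\big(1+(q+1)^{3/2}\Delta\big)^{-q}\ge f_L(K_i)-C\Delta.$$
Thus $f^\varepsilon_L(K_i)-f^\varepsilon_{L'}(K_i)\le C\Delta$. This also holds when $i$ is not active for $L$, since the left side is then nonpositive. Exchanging $L$ and $L'$ proves (i).

#### A.1.2 The entropy bound

We use the random extraction argument of Dudley (1978). Let $\varepsilon\le1/2$, and let $f_{L_1},\dots,f_{L_N}$, with $N\ge2$, be pairwise more than $2\varepsilon$ apart in $L_2(Q)$. Any two of them differ by more than $\varepsilon$ on a set of $Q$-measure at least $3\varepsilon^2$.

Draw $m=\lceil\varepsilon^{-2}\log N\rceil$ independent sets from $Q$. Since $N^2e^{-3m\varepsilon^2}<1$, there is a realization $K_1,\dots,K_m$ such that each pair of functions differs by more than $\varepsilon$ at some $K_i$. Their truncations $f^{\varepsilon/2}$ then differ by more than $\varepsilon/2$.

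Apply (i) with $\varepsilon/2$. At most one of $L_1,\dots,L_N$ lies outside the cells. By Bronshtein's theorem, each cell contains at most $\exp(C\varepsilon^{-d/2})$ of them. Hence $N\le1+(2m/\varepsilon)^C\exp(C\varepsilon^{-d/2})$, which gives
$$\log N\le C\log(1+\log N)+C\varepsilon^{-d/2}.$$
It follows that $\log N\le C\varepsilon^{-d/2}$. A maximal separated family is a $2\varepsilon$-net, so (ii) follows. ∎

### A.2 Proof of Theorem 3.1

#### A.2.1 Upper bound

The argument covers all $d\le3$. Proposition 3.1(ii), symmetrization and (1) with $a=0$ show that, for i.i.d. random sets $K_1,\dots,K_m$ with any law,
$$\mathbb E\sup_L\Big|\frac1m\sum_{i=1}^mf_L(K_i)-\mathbb Ef_L(K_1)\Big|\le\frac C{\sqrt m}.\tag{3}$$
Take $m=\lfloor n/J\rfloor\ge n/(2J)$. By Lemma A.2, for each $j\le J$, the variable $W=\|D_{j,n}-D_j\|_{\mathcal C}$ satisfies $\mathbb EW\le C/\sqrt m$ and
$$\mathbb Ee^{sW}\le\exp\Big(\frac{Cs}{\sqrt m}+\frac{s^2}{8m}\Big),\qquad s>0.$$
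By Hölder's inequality, so does the average of these $J$ variables. Markov's inequality with $s=4mt$ bounds the probability of exceeding $C/\sqrt m+t$ by $e^{-2mt^2}\le e^{-nt^2/J}$.

#### A.2.2 Lower bound

The argument covers all $d$. Let $x_*$ vanish at $0$ and $1$ and satisfy $\lambda(H(x_*))>0$. When $d=1$, take $x_*(t)=t(1-t)$. Let $P_p$ give mass $p$ to $x_*$ and mass $1-p$ to the zero curve. Then $D_J(x_*,P_p)=1-(1-p)^J$.

Take $p=1/(4J)$ and $p'=p(1+\sqrt{J/n})\le1/(2J)$. The two depths at $x_*$ differ by
$$\Delta\ge J(1-p')^{J-1}(p'-p)\ge\tfrac18\sqrt{J/n}.$$
The Kullback-Leibler divergence of $P_{p'}^{\otimes n}$ from $P_p^{\otimes n}$ is at most $n(p'-p)^2/(p(1-p))\le1/3$. By Pinsker's inequality, their total variation distance is at most $1/2$. Le Cam's two-point bound shows that any estimator has risk at least $\Delta/4$ under one of the two laws. ∎

### A.3 Proof of Theorem 3.2

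Let $d\le3$. By Proposition 3.1(ii), the class $\{h_x\}$ is $P^{\otimes J}$-Donsker. Let $\rho(x,y)$ be the standard deviation of $h_x-h_y$, and let $\mathbb G_m$ be the empirical process of $m$ independent batches of $J$ curves. Then $(\mathcal C_d,\rho)$ is totally bounded and
$$\lim_{\eta\to0}\limsup_{m\to\infty}\mathbb E\sup_{\rho(x,y)<\eta}|\mathbb G_m(h_x-h_y)|=0,$$
see van der Vaart and Wellner (1996, Corollary 2.3.12).

Put $Z_n=\sqrt n(D_{J,n}-D_J)$ and $m=\lfloor n/J\rfloor$. Lemma A.2 gives
$$\mathbb E\sup_{\rho(x,y)<\eta}|Z_n(x)-Z_n(y)|\le\sqrt{2J}\;\mathbb E\sup_{\rho(x,y)<\eta}|\mathbb G_m(h_x-h_y)|.$$
So $Z_n$ is asymptotically equicontinuous. For each $x$, the projection theorem of Hoeffding (1948) gives
$$Z_n(x)=n^{-1/2}\sum_{i=1}^n\big(\pi_{J,x}(X_i)-\mathbb E\pi_{J,x}(X_1)\big)+o_{\mathbb P}(1).$$
The finite-dimensional distributions thus have the stated Gaussian limits, and weak convergence follows. For the average version, average these expansions over $j\le J$ and use the sum of the $J$ pseudometrics. ∎

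### A.4 Proof of Theorem 3.3

#### A.4.1 Upper bounds

Let $K$ and $K'$ be the hulls of a batch $x_1,\dots,x_J$ and of its interpolation, and let $\omega=\max_j\omega_\delta(x_j)$. With $I=\{0\}\times[-\omega,\omega]$ and $L=H(x)$, we have
$$K'\subset K\subset K'+I,\qquad K'\vee L\subset K\vee L\subset(K'\vee L)+I.$$
Adding $I$ to a convex set whose time projection is $[0,1]$ increases its area by $2\omega$. The areas $a',a,v',v$ of $K',K,K'\vee L,K\vee L$ therefore satisfy $0\le a-a'\le2\omega$ and $0\le v-v'\le2\omega$. If $a'>0$, then
$$\frac av-\frac{a'}{v'}\le\frac{a-a'}v\le\frac{2\omega}a,\qquad\frac{a'}{v'}-\frac av\le\frac{a'}{v'}\cdot\frac{v-v'}v\le\frac{2\omega}a.$$
If $a'=0<a$, then $2\omega/a\ge1$. If $a=0$, both ratios vanish. In all cases,
$$\sup_x|f_{H(x)}(K)-f_{H(x)}(K')|\le\min\{1,2\omega/a\}\,\mathbf 1\{a>0\}.$$

Hence $\|D'_{J,n}-D_{J,n}\|_{\mathcal C}$ is bounded by a single $U$-statistic with kernel in $[0,1]$ and mean $b_J(\delta,P)$. By Lemma A.2, this statistic exceeds its mean by more than $(C+\sqrt\tau)\sqrt{J/n}$ with probability at most $e^{-\tau}$.

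Conditionally on the data, the $B$ Monte-Carlo hulls are i.i.d. and $D'_{J,n,B}$ has mean $D'_{J,n}$. By (3) and bounded differences, $\|D'_{J,n,B}-D'_{J,n}\|_{\mathcal C}$ exceeds $(C+\sqrt\tau)/\sqrt B$ with probability at most $e^{-\tau}$.

Together with Theorem 3.1, this proves (i). The average version follows by applying Hölder's inequality to each of the three error terms, as in Section A.2.1. The upper bound in (ii) follows by taking expectations, since $b_J(\delta,P)\le2M\delta^\alpha$ on $\mathcal P_J(\alpha,M)$.

#### A.4.2 Lower bound

For $x_*(t)=t(1-t)$, we have $[x_*]_\alpha=1/4$ and $\lambda(H(x_*))=1/6$. The laws of Section A.2.2 thus belong to $\mathcal P_J(\alpha,M)$, and the minimax risk is at least $\sqrt{J/n}/32$.

Next, let $y(t)=x_*(t)+\delta^\alpha\sin^2(\pi t/\delta)$. On an interval of length $\ell$, the added term deviates from its chord by at most $\delta^\alpha\min\{1,\pi^2\ell^2/(4\delta^2)\}\le\pi^2\ell^\alpha/4$. Therefore
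$$[y]_\alpha\le\frac{1+\pi^2}4,\qquad\lambda(H(y))\ge\int_0^1y=\frac16+\frac{\delta^\alpha}2.$$
The point masses at $y$ and at $x_*$ both belong to $\mathcal P_J(\alpha,17)$, and they produce the same observations. The depth of $y$ equals $1$ under the first and is at most $1/(1+3\delta^\alpha)$ under the second. The minimax risk is thus also at least $3\delta^\alpha/8$. Averaging the two lower bounds completes the proof. ∎

### A.5 Proof of Theorem 4.1

The case $d\le3$ was treated in Sections A.2 and A.3. For the remaining upper bounds, Section A.2.1 applies as soon as (3) is proved with right side $Cr_d^+(m)$. When $d\ge5$, this follows from Proposition 3.1(ii) and (1) with $a=m^{-2/d}$.

#### A.5.1 Upper bound for $d=4$

Fix $K_1,\dots,K_m$. We may assume that $m$ is large, and we put $\varepsilon=1/m$. By symmetrization, it suffices to bound $\mathcal R(\mathcal V)$ for $\mathcal V=\{(f^\varepsilon_L(K_i))_{i\le m}:L\in\mathcal K_5\}$, since truncation costs at most $1/m$. The sets $L$ outside the cells of Proposition 3.1(i) contribute at most $1/m$. Fix a cell, and identify its members with their images under $A$, which lie in the unit ball of $\mathbb R^5$.

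**Encoding by smooth functions.** In the spirit of Dudley (1974) and Bronshtein (1976), we describe a convex set from the outside. Let $\rho_L=\operatorname{dist}(\cdot,L)$. Then
$$d_H(L,L')\le\max_{z\in\partial[-2,2]^5}|\rho_L(z)-\rho_{L'}(z)|.$$
Indeed, let $p\in L'\setminus L$ have nearest point $p_0$ in $L$. The ray from $p_0$ through $p$ leaves the cube at a point $z$ with $\rho_L(z)=|z-p_0|$ and $\rho_{L'}(z)\le|z-p|=\rho_L(z)-\rho_L(p)$.

The gradient of $\rho_L$ is $(z-\Pi_Lz)/|z-\Pi_Lz|$, where the metric projection $\Pi_L$ is $1$-Lipschitz. It is therefore $C$-Lipschitz on $\{|z|\ge2\}$. Restrict $\rho_L$ to the ten hyperplanes that carry the facets of the cube, and multiply by a fixed smooth cutoff equal to $1$ on the facet. This gives ten functions on $\mathbb R^4$, supported in a fixed compact set and bounded in $W^{2,\infty}$, hence in $W^{2,2}$.

Expand them in an orthonormal basis of compactly supported $C^3$ wavelets. Let $c_j(L)$ collect the coefficients at level $j\ge0$, multiplied by $4^j$, with the scaling functions included at level $0$. This vector has at most $C16^j$ entries. The wavelet characterizations of Hölder-Zygmund and Sobolev spaces (Meyer, 1992, Chapter 6) give the first two inequalities below, and the bounded overlap of the supports at each level gives the third:
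$$\|c_j(L)\|_\infty\le C4^{-j},\qquad\sum_j\|c_j(L)\|_2^2\le C,\qquad d_H(L,L')\le C\sum_j\|c_j(L)-c_j(L')\|_\infty.\tag{4}$$

**Refining the cells.** Let $T=\lceil\log m\rceil$ and $s=\lceil\log T\rceil$. For $1\le k\le T$, set
$$\beta_k(L)=1+\Big\lfloor\frac Ts\sum_{k-s<j\le k}\|c_j(L)\|_2^2\Big\rfloor.$$
By (4), $\sum_k\beta_k\le CT$. The vector $(\beta_k)$ thus takes at most $2^{CT}\le m^C$ values. Split each cell according to this value. The total number of refined cells is still at most $m^C$.

**Entropy of a refined cell.** Fix $k\le T$. Round the coefficients toward zero, to multiples of $4^{-k}/s$ when $k-s<j\le k$ and to multiples of $4^{-k}2^{j-k}$ when $j\le k-s$. Discard the levels $j>k$. By (4), two sets with the same rounded coefficients are at Hausdorff distance at most $C4^{-k}$.

The levels $k-s<j\le k$ yield an integer vector of dimension $N\le C16^k$. Its $\ell_1$ norm is at most its squared $\ell_2$ norm, which is at most $S=16^ks^3\beta_k/T$. The number of such vectors is at most
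$$T^S\sum_{a\in\mathbb Z^N}T^{-\|a\|_1}=T^S\Big(\frac{T+1}{T-1}\Big)^N\le\exp(C16^ks^4\beta_k/T).$$
For the levels $j\le k-s$, the logarithm of the number of possibilities is at most
$$\sum_{j\le k-s}C16^j\log(C8^{k-j})\le C16^{k-s}s\le C16^ks/T.$$

By Proposition 3.1(i), the part $\mathcal V'$ of $\mathcal V$ that comes from the refined cell therefore satisfies $\log\mathcal N(C4^{-k},\mathcal V')\le C16^ks^4\beta_k/T$. Then (1) gives
$$\mathcal R(\mathcal V')\le C4^{-T}+\frac C{\sqrt m}\Big(1+\frac{s^2}{\sqrt T}\sum_{k=1}^T\sqrt{\beta_k}\Big)\le Cs^2\sqrt{\frac Tm}.$$
The supremum defining $\mathcal R(\mathcal V')$ has bounded differences $2/m$ in the signs. Taking the maximum over $m^C$ refined cells thus adds at most $C\sqrt{\log m/m}$ to the expectation. Hence $\mathcal R(\mathcal V)\le Cr_4^+(m)$.

#### A.5.2 Lower bound for $d\ge4$

An affine change of time leaves volume ratios unchanged, so we take $[-1,1]$ as the time interval. Write the points of $\mathbb R^q$ as $(v,w)\in\mathbb R^d\times\mathbb R$, the first coordinate of $v$ being time.

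Let $k_0$ be large enough, depending on $d$. Let $N$ be the smallest number of the form $2^{dk}$, $k\ge k_0$, with $N\ge n/J$. Then $N\le Cn/J$. Take $z_1,\dots,z_N$, $\gamma$ and $(g_\theta)$ from Lemma A.4.

**The convex sets.** Define the affine functions $\xi_z(v,w)=w+\langle z,v\rangle-|z|^2/2$. They satisfy
$$\xi_z(v,w)=\xi_v(v,w)-|v-z|^2/2.\tag{5}$$
For $g=g_\theta$ and $V=[-1,1]\times[-R,R]^{d-1}$, with $R\ge1$, put
$$L_g=\{(v,w):|v|\le1,\ w\ge-1,\ \xi_z(v,w)\le g(z)\text{ for all }z\in\mathbb R^d\},$$
$$K_i=\{(v,w):v\in V,\ -2\le\xi_{z_i}(v,w)\le0\},\qquad K_\infty=[-1,1]^q.$$
All these sets contain the segment $K_0=[-1,1]\times\{0\}^{d-1}\times\{-1\}$, which is the graph of a constant curve. Also $L_g\subset K_\infty$, since $\gamma\le1$.

We choose $R$ so large that
$$K_i\vee K_j\supset K_\infty\qquad\text{for }1\le i<j\le N.\tag{6}$$
To see that this is possible, let $e\ne0$ be $z_i-z_j$ with its first coordinate replaced by $0$, and let $(v,w)\in K_\infty$. Consider the point of $\{\xi_{z_i}=0\}$ above $v-se$ and the point of $\{\xi_{z_j}=0\}$ above $v+se$. Their midpoint is $(v,w_0+s|e|^2/2)$, where $|w_0|\le C$ and $w_0$ does not depend on $s$. It equals $(v,w)$ for some $|s|\le C/|e|^2$. For large $R$, the two points then lie in $K_i$ and $K_j$ respectively.

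**Linearization of the ratio.** We claim that, uniformly in $R$, $i$ and $\theta$,
$$\Big|1-f_{L_g}(K_i)-\frac{g(z_i)}{2q}\Big|\le C\gamma^{3/2}.\tag{7}$$

Write $z=z_i$. The function $G=|\cdot|^2/2+g$ is convex. Hence the point $p=(v,w)$ with $v=\nabla G(z)$ and $w=G(z)-\langle z,v\rangle$ satisfies $\xi_{z'}(p)\le g(z')$ for all $z'$, with equality at $z'=z$. By (5), $|v-z|^2\le2\gamma$. It follows that $|v|\le1$ and $w\ge-1/4$, so $p\in L_g$.

Use the volume-preserving coordinates $(v,\xi_z)$, in which $K_i=V\times[-2,0]$. The set $K_i\vee L_g$ contains the pyramid with base $V\times\{0\}$ and apex $p$. This pyramid has volume $\lambda(K_i)g(z)/(2q)$.

Conversely, $v\in V$ and $\xi_z\ge-2$ on $L_g$. A point of $L_g\setminus K_i$ therefore satisfies $0<\xi_z\le g(z)$ and, by (5), $|v-z|\le\sqrt{2\gamma}$. Since $V$ contains the ball of radius $1/2$ around $z$, we have $v\in z+\kappa(V-z)$ with $\kappa=2\sqrt{2\gamma}\le1/2$. The point thus lies in the pyramid with base $V\times\{0\}$ and apex $(z,g(z)/(1-\kappa))$. The union of this pyramid and $K_i$ is convex. Consequently,
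$$\frac{g(z)}{2q}\le\frac{\lambda(K_i\vee L_g)}{\lambda(K_i)}-1\le\frac{g(z)}{2q(1-\kappa)},$$
which proves (7).

**The distributions.** For $\theta\in\{-1,1\}^N$, generate a random set as follows. Draw a label, equal to $0$ with probability $p_0=1-1/(2J)$ and to each $i\in\{1,\dots,N\}$ with probability $1/(2JN)$. Label $0$ produces $K_0$. Label $i\ge1$ produces $K_i$ if $\theta_i=1$, and $K_\infty$ otherwise.

Let $F_\theta(L)$ be the expectation of $f_L$ at the hull of $J$ independent such sets, and suppose $L\subset K_\infty$. A batch with only zero labels has ratio $0$. By (6), a batch with two distinct nonzero labels has ratio $1$. Hence
$$F_\theta(L)=1-p_0^J-\mu\sum_{i:\theta_i=1}\big(1-f_L(K_i)\big),\qquad\mu=\Big(p_0+\frac1{2JN}\Big)^J-p_0^J\ge\frac1{4N}.\tag{8}$$

Fix $\zeta>0$. By Lemma A.3, we can approximate the finitely many sets $K_1,\dots,K_N$, $K_\infty$ and $L_{g_\theta}$ by hulls of graphs, while $K_0$ is exactly a graph. Letting the labels produce the corresponding curves defines laws $P_\theta$ on $\mathcal C_d$. Let $x_\theta$ be the curve that approximates $L_{g_\theta}$. By continuity of the ratio at sets of positive volume, we can ensure that
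$$|D_J(x_\theta,P_{\theta'})-F_{\theta'}(L_{g_\theta})|\le\zeta\qquad\text{for all }\theta,\theta'.$$

**The Bayes risk.** Draw $\theta$ uniformly, and then $n$ observations from $P_\theta$. Let $U\subset\{1,\dots,N\}$ be the set of labels that were not drawn. It is independent of $\theta$. The probability $\mathbb P(i\in U)$ does not depend on $i$, and is at least $1-n/(2JN)\ge1/2$.

Let $\theta'$ be $\theta$ with its signs on $U$ reversed. The pairs $(\theta,\text{data})$ and $(\theta',\text{data})$ have the same law. For any estimator, the triangle inequality and (8) give
$$2\sup_P\mathbb E\|\widehat D-D_J\|_{\mathcal C}\ge\mathbb E\big[D_J(x_\theta,P_{\theta'})-D_J(x_\theta,P_\theta)\big]\ge\mu\,\mathbb P(1\in U)\;\mathbb E\sum_{i=1}^N\theta_i\big(1-f_{L_{g_\theta}}(K_i)\big)-2\zeta.$$
By (7) and Lemma A.4, the last expectation is at least $N(c\,r_d(N)-C\gamma^{3/2})$, which is at least $cN r_d(N)/2$ when $k_0$ is large. Letting $\zeta\to0$ and using $r_d(N)\ge c\,r_d(n/J)$ completes the proof. ∎

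### A.6 Technical requirements

**Lemma A.1** (a Remez-type inequality). *If $K\subset M$ belong to $\mathcal K_q$ and $\lambda(K)>0$, then every affine function $\varphi$ satisfies*
$$\|\varphi\|_M\le2^{q+2}\,\frac{\lambda(M)}{\lambda(K)}\,\|\varphi\|_K.$$

**Proof.** We may assume that $\varphi$ is not constant, that $\|\varphi\|_K=1$, and that $\varphi(p)=\|\varphi\|_M=R$ for some $p\in M$. For $k=0,\dots,\lfloor R/4\rfloor$, consider $(1-2k/R)K+(2k/R)p$. This subset of $M$ has volume at least $2^{-q}\lambda(K)$ and lies in the slab $\{2k-1\le\varphi\le2k+1\}$. These slabs intersect in null sets, so $\lambda(M)\ge(R/4)2^{-q}\lambda(K)$. ∎

**Lemma A.2** (the blocking argument of Hoeffding, 1963). *Let $\mathcal G$ be a countable class of bounded measurable symmetric kernels of degree $j$, and let $mj\le n$. Let $U_ng$ be the $U$-statistic with kernel $g$, and $A_mg$ the average of $g$ over $m$ disjoint blocks of the sample. Put $W=\sup_{\mathcal G}|U_ng-\mathbb Eg|$ and $Z=\sup_{\mathcal G}|A_mg-\mathbb Eg|$. Then $\mathbb EW\le\mathbb EZ$. If the kernels take values in $[0,1]$, then $\mathbb Ee^{sW}\le\exp(s\,\mathbb EZ+s^2/(8m))$ for all $s>0$.*

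**Proof.** The statistic $U_ng$ is the average of $A_mg$ over all permutations of the sample. Jensen's inequality gives $\mathbb E\chi(W)\le\mathbb E\chi(Z)$ for every convex nondecreasing $\chi$. For kernels in $[0,1]$, the variable $Z$ has bounded differences $1/m$ in the $m$ blocks. ∎

**Lemma A.3.** *Every $K\in\mathcal K_q$ whose time projection is the whole time interval is a Hausdorff limit of sets $H(x)$, with $x$ continuous.*

**Proof.** Take a fine finite net of $K$ that includes a point at each end of the time interval. Keep these two points fixed, and move the others slightly toward one of them so that all time coordinates are distinct. The linear interpolation of the resulting points is a continuous curve, and its hull is their convex hull. ∎

**Lemma A.4.** *Let $d\ge4$ and $N=2^{dk}$, with $k$ large. There exist points $z_1,\dots,z_N\in\mathbb R^d$ of norm at most $1/4$, whose projections on the last $d-1$ coordinates are distinct, a number $\gamma>0$, and smooth functions $g_\theta:\mathbb R^d\to[0,\gamma]$ indexed by $\theta\in\{-1,1\}^N$, such that $\|\nabla^2g_\theta\|\le1$ in Frobenius norm and*
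$$\mathbb E\,\frac1N\sum_{i=1}^N\theta_ig_\theta(z_i)\ge c\,r_d(N),\qquad\gamma^{3/2}=o(r_d(N))\ \text{ as }k\to\infty.$$

**Proof.** Let the $z_i$ first be the centers of the dyadic cubes $Q_i$ of side $2^{-k}$ in $[0,1]^d$. It suffices to construct, for these points, functions with values in $[-\gamma/2,\gamma/2]$. Indeed, we can then replace $z_i$ by $az_i$ and $g_\theta$ by $a^2g_\theta(\cdot/a)+\gamma/2$, where $a=1/(8\sqrt d)$, and perturb the points slightly. The added constant does not affect the expectation.

Fix a smooth $\phi:\mathbb R^d\to[0,1]$ with compact support in $(0,1)^d$ and equal to $1$ on $[1/4,3/4]^d$. Let $\phi_Q$ be its translate and dilate adapted to a dyadic cube $Q$. For $d\ge5$, the functions $g_\theta=c4^{-k}\sum_i\theta_i\phi_{Q_i}$ have the required properties, with $\gamma\le CN^{-2/d}$.

For $d=4$, we adapt to second derivatives the multiscale stopping construction behind the matching lower bound of Ajtai et al. (1984); see also Talagrand (2014). Put $S_Q=\sum_i\theta_i\phi_Q(z_i)$ and $j_0=\lceil2k/3\rceil$, and let $\eta>0$ be small. Starting from $G_{j_0-1}=0$, define for $j_0\le j\le k$
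$$u_j=\eta4^{-j}\sum_{Q\text{ alive, of side }2^{-j}}\operatorname{sign}(S_Q)\,\phi_Q,\qquad G_j=G_{j-1}+u_j.$$
All cubes of level $j_0$ are *alive*. A cube $Q$ of level $j>j_0$ is alive if its parent is alive and $\sup_Q\|\nabla^2G_{j-1}\|\le1/4$. It is *dead* otherwise.

Set $g_\theta=G_k$. By induction, $\|\nabla^2g_\theta\|\le1/4+C\eta\le1$. Moreover $\|g_\theta\|_\infty\le C4^{-2k/3}$, so we can take $\gamma^{3/2}\le CN^{-1/2}=o(r_4(N))$.

We next bound the volume of the dead cubes. The Hessian $\nabla^2u_l$ is bounded by $C\eta$ and is $C\eta2^l$-Lipschitz, while $\nabla^2u_j$ has integral zero on each cube of level $j$. For $l\le j$, this gives $|\int\langle\nabla^2u_l,\nabla^2u_j\rangle|\le C\eta^22^{l-j}$. Summing over $l$ and $j$,
$$\int\|\nabla^2g_\theta\|^2\le C\eta^2k.$$
On a maximal dead cube, of level $j$, we have $g_\theta=G_{j-1}$. The norm of its Hessian exceeds $1/4$ somewhere on the cube and oscillates there by at most $C\eta$, so it is at least $1/8$ throughout the cube. The union of the dead cubes thus has volume at most $C\eta^2k$. We choose $\eta=c/\sqrt k$ so that this volume is at most $1/256$ for every $\theta$.

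A cube $Q$ of level $j$ contains $16^{k-j}$ of the points $z_i$, and $\phi_Q=1$ at a proportion at least $1/16$ of them. Thus $\mathbb ES_Q^2\le16^{k-j}$, and Khintchine's inequality gives $\mathbb E|S_Q|\ge(\mathbb ES_Q^2/3)^{1/2}\ge4^{k-j}/8$. At most $16^j/256$ cubes of level $j$ are dead. By the Cauchy-Schwarz inequality, at level $j$,
$$\mathbb E\sum_{Q\text{ alive}}|S_Q|\ge\frac{4^{k+j}}8-\Big(\frac{16^j}{256}\Big)^{1/2}(16^k)^{1/2}=\frac{4^{k+j}}{16}.$$
There are at least $k/3$ levels, so
$$\mathbb E\,\frac1N\sum_i\theta_ig_\theta(z_i)\ge\frac{\eta k}{48}\,4^{-k}\ge c\sqrt{\frac{\log(eN)}N}.\qquad∎$$
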